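\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setlist[enumerate]{label=\textit{(\roman*)},ref=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{rmk}[dfn]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ld}{\mathfrak{d}}
\newcommand{\Ls}{\mathcal{D}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title[A minimiser that blows down to every set]{A nonlocal perimeter with an entire minimiser that blows down to every set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nonlocal perimeter associated with an even kernel $K\geq0$ on $\Rd$ such that $\min\{1,|x|\}K(x)$ is integrable. Halfspaces are known to minimise it in every ball. We show that, in this generality, no converse holds in any dimension. For every $d\geq1$, any such kernel can be increased by a smooth function, arbitrarily small in $L^1$ and in a prescribed $C^k$ norm, so that the new perimeter has an entire minimiser whose blow-downs include every measurable subset of $\Rd$. In particular, on the real line there is a smooth, strictly positive, integrable kernel with a nontrivial entire minimiser that is not a halfline. We also prove that this cannot happen on the line for a strictly positive kernel whose tail has a finite moment of order $1/2$.
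\end{abstract}

\maketitle

\section{Introduction}

In this note, a \emph{kernel} is an even measurable function $K\colon\Rd\to[0,+\infty]$ such that
\begin{equation}\label{eq:K}
\int_{\Rd}(1\wedge|x|)K(x)\de x<+\infty .
\end{equation}
The nonlocal perimeter of a measurable set $E$ in an open set $\Omega$ is
\[
J_K(E;\Omega)\coloneqq L_K(E\cap\Omega,E^c)+L_K(E\setminus\Omega,\Omega\setminus E),
\]
where $L_K(A,A')\coloneqq\int_A\int_{A'}K(y-x)\de y\de x$. We call $E$ an \emph{entire minimiser} of $J_K$ if, for every ball $B$, the energy $J_K(E;B)$ is finite and does not exceed $J_K(F;B)$ for any $F$ that agrees with $E$ outside $B$. A \emph{blow-down} of $E$ is a limit in $L^1_{\mathrm{loc}}(\Rd)$ of the sets $R_j^{-1}E$ along some sequence $R_j\to+\infty$.

The study of these minimisers began with the work of Caffarelli, Roquejoffre, and Savin \cite{CRS} on the fractional kernel $|x|^{-d-s}$, $s\in(0,1)$. Pagliari \cite{P} proved, by means of a calibration, that halfspaces are entire minimisers for \emph{every} kernel, and that they are determined by their values outside a ball when $K>0$. Nonlocal calibrations were introduced independently by Cabr\'e \cite{C}. Since this result asks nothing of $K$ beyond \eqref{eq:K} and positivity, one may wonder how much of the uniqueness statement survives when the ball is replaced by the whole space. Are halfspaces the only nontrivial entire minimisers, at least in low dimension? Failing that, does minimality impose some structure at large scales?

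For regular kernels much is known. Minimising cones of the fractional perimeter are flat in the plane, by a theorem of Savin and Valdinoci \cite{SV}; see \cite{R3} for a recent result in $\R^3$. Cinti, Serra, and Valdinoci \cite[Corollary 1.16]{CSV} proved flatness in the plane for all kernels that are comparable to a fractional one and obey the corresponding bounds on two derivatives. Non-flat minimisers of the fractional perimeter have recently been found in $\R^7$ for small $s$ \cite{Pal}, and in $\R^8$ for $s$ close to $1$ \cite{NP} and then for all $s$ \cite{dPW}. These examples are cones.

We show that, under \eqref{eq:K} alone, both questions have a negative answer in every dimension and near every kernel.

\begin{thm}\label{thm:main}
Let $d\geq1$, let $K_0$ be a kernel on $\Rd$, and let $k\in\mathbb{N}$ and $\eps>0$. There exist an even function $\kappa\in C^\infty(\Rd;[0,+\infty))$ and a measurable set $E\subset\Rd$ such that:
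\begin{enumerate}
\item $\kappa(x)=0$ for $|x|<1/\eps$, $\|\kappa\|_{L^1}+\|\kappa\|_{C^k}<\eps$, and $\kappa$ tends to $0$ at infinity together with all its derivatives;
\item $E$ is an entire minimiser of $J_{K_0+\kappa}$;
\item every measurable subset of $\Rd$ is a blow-down of $E$.
\end{enumerate}
\end{thm}

If $K_0$ is a Gaussian, the resulting kernel is smooth, strictly positive, and integrable. If $K_0$ is fractional, we see that the planar classification is destroyed by an arbitrarily small smooth perturbation of the tail. To our knowledge, the theorem gives the first nontrivial entire minimiser on the line, for a strictly positive kernel, that is not a halfline. We also know of no earlier minimiser with property (iii), in any dimension.

The closest precedent that we know is linear. Grzywny and Kwa\'snicki \cite[Theorem 1.9]{GK} constructed a L\'evy operator with a nonconstant harmonic function that grows more slowly than any power. Their function is necessarily unbounded, because the Liouville theorem for bounded functions holds for all nondegenerate L\'evy operators \cite[Corollary 1.8]{GK}.

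Heavy tails cannot be avoided in Theorem \ref{thm:main}. A finite first moment, which is the hypothesis of the $\Gamma$-convergence theorem in \cite{P}, is incompatible with (ii) and (iii), see Remark \ref{rmk:first}. On the line, half a moment already restores the classification, with no regularity assumption on $K$.

\begin{thm}\label{thm:line}
Let $K$ be a kernel on $\R$ such that $K>0$ a.e.\ and
\[
\int_{|t|>1}|t|^{1/2}K(t)\de t<+\infty.
\]
Then, up to a negligible set, every entire minimiser of $J_K$ is $\emptyset$, $\R$, or a halfline.
\end{thm}

We do not know whether the exponent $1/2$ is optimal, and we claim no rate of decay for the tail of $\kappa$.

The note is organised as follows. After fixing the notations, in Section \ref{sec:sub} we show that two disjoint one-sided minimisers are always separated by an entire minimiser. In Section \ref{sec:constr} we build such a pair together with the kernel, and we prove Theorem \ref{thm:main}. Section \ref{sec:moment} deals with moment conditions.

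\subsection{Set-up and notations}
All sets are Lebesgue measurable, and $|A|$ is the measure of $A$. We write $B(x,r)$ for open balls, $B_r\coloneqq B(0,r)$, and $A\pm A'\coloneqq\{x\pm y:x\in A,\ y\in A'\}$. We let $e$ be the first vector of the canonical basis and $x_1\coloneqq x\cdot e$. We also set
\[
\Per_K(A)\coloneqq L_K(A,A^c)=\int_{\Rd}K(h)\,|A\setminus(A-h)|\de h .
\]
Since $|B_R\setminus(B_R-h)|\leq|B_R|\,(1\wedge d|h|/R)$, condition \eqref{eq:K} gives
\begin{equation}\label{eq:ball}
\Per_K(B_R)<+\infty,\qquad \lim_{R\to+\infty}\frac{\Per_K(B_R)}{|B_R|}=0 .
\end{equation}

\begin{rmk}[Existence]\label{rmk:ex}
Let $\Omega$ be bounded and open, let $J_K(E_0;\Omega)<+\infty$, and let $\lambda\geq0$. Then $J_K(F;\Omega)-\lambda|F\cap\Omega|$ attains its minimum among the sets $F$ that agree with $E_0$ outside $\Omega$. We recall the argument, for which see also \cite{P}. The functional
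\[
\frac12\iint_{(\Omega^c\times\Omega^c)^c}K(y-x)|v(y)-v(x)|\de y\de x-\lambda\int_\Omega v ,
\]
defined for $v\colon\Rd\to[0,1]$ with $v=\chi_{E_0}$ in $\Omega^c$, is convex, and it is lower semicontinuous in $L^2(\Omega)$ by Fatou's lemma. Hence it has a minimiser $v$. Its value at $v$ is the average over $t\in(0,1)$ of its values at $\chi_{\{v>t\}}$, so almost all these superlevel sets are minimisers.
\end{rmk}

\section{Minimality \emph{via} subminimisers}\label{sec:sub}

In this Section we split minimality into two one-sided conditions. The idea is standard; see the variational sub- and supersolutions of \cite{CRS} and, for the classical perimeter, \cite{DP}.

\begin{dfn}
Let $\lambda\geq0$. A set $U$ is a \emph{$\lambda$-subminimiser} for $K$ if
\[
L_K(A,U^c)\leq L_K(A,U\setminus A)+\lambda|A|\qquad\text{for all bounded }A\subset U .
\]
\end{dfn}

We say that $U$ is \emph{admissible} if $L_K(U\cap B,U^c)<+\infty$ for all balls $B$. The choice $A=U\cap B$ and \eqref{eq:ball} show that subminimisers are admissible. For an admissible $U$ and a bounded $A\subset U$, we put
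\[
G_K(A;U)\coloneqq L_K(A,U^c)-L_K(A,U\setminus A)\in[-\infty,+\infty).
\]
This quantity is additive in $K$, and it is the energy saved by removing $A$. Indeed, if $B\supset A$ is a ball, then $J_K(U;B)$ is finite and
\begin{equation}\label{eq:gain}
G_K(A;U)=J_K(U;B)-J_K(U\setminus A;B).
\end{equation}
In particular, if $E$ is an entire minimiser, then $E$ and $E^c$ are $0$-subminimisers.

\begin{lemma}\label{lem:basic}
Let $W\subset U$ be admissible and let $A\subset U$ be bounded. Then
\begin{gather}
G_K(A;U)\leq G_K(A;W)\qquad\text{if }A\subset W,\label{eq:mono}\\
G_K(A;U)\leq G_K(A\cap W;W)+G_K(A\setminus W;U).\label{eq:split}
\end{gather}
Moreover, countable unions of $\lambda$-subminimisers and arbitrary unions of open $\lambda$-subminimisers are $\lambda$-subminimisers.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:mono} is immediate. Let $A_1\coloneqq A\cap W$ and $A_2\coloneqq A\setminus W$. The number $L_K(A_1,A_2)\leq L_K(A_1,W^c)$ is finite, and \eqref{eq:split} follows by adding
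\begin{align*}
G_K(A_1;W)&\geq L_K(A_1,U^c)-L_K(A_1,U\setminus A)+L_K(A_1,A_2),\\
G_K(A_2;U)&= L_K(A_2,U^c)-L_K(A_2,U\setminus A)-L_K(A_1,A_2).
\end{align*}
If $U_1$ and $U_2$ are $\lambda$-subminimisers, their union is admissible, and
\[
G_K(A;U_1\cup U_2)\leq G_K(A\cap U_1;U_1)+G_K(A\setminus U_1;U_2)\leq\lambda|A| .
\]
If $U$ is the increasing union of the $\lambda$-subminimisers $U_i$, then
\[
L_K(A\cap U_i,U^c)\leq L_K(A\cap U_i,U_i^c)\leq L_K(A,U\setminus A)+\lambda|A|,
\]
and we conclude by monotone convergence. Lastly, any union of open sets is the union of a countable subfamily.
\end{proof}

Our criterion follows by Perron's method.

\begin{thm}\label{thm:perron}
If $U^+$ and $U^-$ are disjoint $0$-subminimisers for $K$, there is an entire minimiser $E$ of $J_K$ such that $U^+\subset E$ and $E\cap U^-=\emptyset$.
\end{thm}

\begin{proof}
We first observe that, if $U$ is a $0$-subminimiser and $A\coloneqq U\setminus F$ lies in a ball $B$, then
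\begin{equation}\label{eq:add}
J_K(F\cup U;B)\leq J_K(F;B).
\end{equation}
Indeed, passing from $F$ to $F\cup U$ replaces the term $L_K(A,F)$ in the energy with
\[
L_K(A,(F\cup U)^c)\leq L_K(A,U^c)\leq L_K(A,U\setminus A)\leq L_K(A,F).
\]

The family of the $0$-subminimisers that contain $U^+$ and do not meet $U^-$ is closed under countable unions. So it has an element $E$ of maximal Gaussian measure. Given a ball $B$, let $F$ minimise $J_K(\,\cdot\,;B)$ among the sets that agree with $E$ outside $B$. By \eqref{eq:add}, we may replace $F$ with $F\cup E$. By \eqref{eq:add} applied to $F^c$, we may then replace $F$ with $F\setminus U^-$. Thus $E\subset F$ and $F\cap U^-=\emptyset$.

The set $F$ is admissible, because $E$ is admissible and $J_K(F;B)$ is finite. For every bounded $A\subset F$ we have $A\setminus E\subset B$, so \eqref{eq:split}, \eqref{eq:gain}, and the minimality of $F$ give
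\[
G_K(A;F)\leq G_K(A\cap E;E)+G_K(A\setminus E;F)\leq0 .
\]
By maximality, $|F\setminus E|=0$. Hence $E$ is a minimiser in $B$.
\end{proof}

We shall use two sources of subminimisers. The first one works for any $\lambda>0$.

\begin{lemma}\label{lem:cheeger}
Let $K$ be a kernel and let $\lambda>0$.
\begin{enumerate}
\item If $Z$ is bounded and open and $\Per_K(Z)<\lambda|Z|$, then, for every $\eta>0$, $Z+B_\eta$ contains a nonempty open $\lambda$-subminimiser.
\item There is a nonempty bounded open $\lambda$-subminimiser. We fix a number $r(K,\lambda)$ larger than its diameter.
\item If $H$ is an open halfspace and $X\subset H$, there is an open $\lambda$-subminimiser $S$ such that $X\subset S\subset H\cap(X+B_{r(K,\lambda)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ minimise $\Per_K(F)-\lambda|F|$ among the subsets of $Z$ (Remark \ref{rmk:ex}). It is a $\lambda$-subminimiser, and $|F|>0$ because the minimum is negative. We may assume that $F$ has density $1$ at each of its points. The union $F'$ of the sets $F+q$, with $q\in B_\eta\cap\mathbb{Q}^d$, is a $\lambda$-subminimiser contained in the open set $F+B_\eta$. If $y\in F$ and $v\in B_\eta$, letting $q\to v$ gives $|F'\cap B(y+v,\rho)|\geq|F\cap B(y,\rho)|$ for all $\rho>0$. So $F'$ has density $1$ at every point of $F+B_\eta$, and the two sets agree a.e. This proves (i).

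Statement (ii) follows from (i) and \eqref{eq:ball}. Let $C$ be the set in (ii), and let $n$ be the inner normal of $H$. For $x\in X$, choose $y\in C$ with $y\cdot n$ so close to its infimum that $C+x-y\subset H$. The union of these translates satisfies (iii).
\end{proof}

The second source is the cancellation between opposite displacements that underlies the calibration of halfspaces in \cite{P}.

\begin{lemma}\label{lem:cancel}
Let $K$ be an integrable kernel and let $A\subset U$ be bounded. Suppose that $A+h\subset U$ or $A-h\subset U$ whenever $K(h)>0$. Then $G_K(A;U)\leq0$.
\end{lemma}

\begin{proof}
We have $G_K(A;U)=\frac12\int K(h)\,(g(h)+g(-h))\de h$, where
\[
g(h)\coloneqq|\{x\in A:x+h\notin U\}|-|\{x\in A:x+h\in U\setminus A\}| .
\]
The function $g_0(h)\coloneqq|A\setminus(A-h)|$ is even, and $g\leq g_0$. If $A+h\subset U$, then $g(h)=-g_0(h)$. Hence $g(h)+g(-h)\leq0$ whenever $K(h)>0$.
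\end{proof}

\section{Construction of the kernel and of the minimiser}\label{sec:constr}

We build the kernel and the sets $U^\pm$ of Theorem \ref{thm:perron} at the same time. At each step the sets are bounded, and they are subminimisers up to finitely many forcing terms, which we call loads. To remove a load, we add to the kernel two bumps at distant points $\pm we$, and we place copies of suitable sets at $\pm we,\pm2we,\dots$. The copies closest to the origin exert on the old sets the force that the load provided. The two rows of copies need new loads in turn, but these weigh at most half as much as the one that was removed.

\subsection{Loads}
A \emph{wall} is an affine function $a(x)=x\cdot n-c$ with $|n|=1$ and $n_1\neq0$. For $\gamma>0$ we set
\[
s_\gamma(t)\coloneqq\begin{cases}1&\text{if }t>\gamma,\\-1&\text{otherwise.}\end{cases}
\]
Thus $s_\gamma(t)=\sign t$ if $|t|>\gamma$, and $s_\gamma(t)+s_\gamma(-t)\leq0$ for all $t$. The letter $\sigma$ always denotes a sign.

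\begin{dfn}
A \emph{load} $\ld$ consists of a weight $m>0$, a margin $\gamma>0$, a wall $a(x)=x\cdot n-c$, and $N\geq1$ disjoint balls $B(p_j,\ell)$ with centres
\[
p_j=(q+jz)e,\qquad j=1,\dots,N,
\]
where $q\in\R$ and $z>0$. Its \emph{type} is $(m,\gamma,N)$, and its \emph{fields} are
\[
f_\ld^\sigma(x)\coloneqq\begin{cases}m\,s_\gamma\big(\sigma a(x-p_j)\big)&\text{if }x\in B(p_j,\ell)\text{ for some }j,\\0&\text{otherwise.}\end{cases}
\]
\end{dfn}

With a load we associate the numbers
\begin{equation}\label{eq:par}
\lambda\coloneqq\frac{m}{32N},\qquad\delta\coloneqq\frac{\gamma}{2N},\qquad\eta\coloneqq\frac{\gamma}{4N}.
\end{equation}

\begin{dfn}\label{def:state}
Let $K$ be a kernel, and let $U^+$, $U^-$ be disjoint bounded open sets with $\Per_K(U^\pm)<+\infty$. A load is \emph{removable} for $(K,U^\pm)$ if $K$ is the sum of two kernels $K'$ and $K''$, the second one integrable and with bounded support, and:
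\begin{enumerate}[label=\textup{(R\arabic*)},ref=\textup{(R\arabic*)}]
\item\label{R1} $8\big(\ell+r(K',\lambda)+2\gamma+|c|\big)\leq|n_1|z$;
\item\label{R2} $K''(h)=0$ unless $h\in B(ze,\delta)\cup B(-ze,\delta)$ or $|h_1|>Nz$;
\item\label{R3} every $x\in U^+\cup U^-$ with $z/4<x_1-q<(N+3/4)z$ lies in one of the balls $B(p_j,\ell)$.
\end{enumerate}
We call $(K,U^\pm,\Ls)$ a \emph{state} if $\Ls$ is a finite list of removable loads and
\begin{equation}\label{eq:state}
G_K(A;U^\sigma)\leq\sum_{\ld\in\Ls}\int_Af^\sigma_\ld\qquad\text{for }\sigma=\pm\text{ and all }A\subset U^\sigma .
\end{equation}
\end{dfn}

\begin{rmk}[Distant additions]\label{rmk:far}
Let $T\geq|q|+(N+1)z$. The fields of the load vanish in $\{|x_1|>T\}$. The load stays removable if we enlarge $U^\pm$ within this region, or if we add to $K$ an integrable kernel with bounded support in this region, since the latter can be included in $K''$.
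\end{rmk}

\subsection{Removal of a load}
The next lemma provides the sets to be copied. What matters is that the number of walls in (ii) depends only on $N$.

\begin{lemma}\label{lem:template}
Let $\ld$ be removable for $(K,U^\pm)$. There are bounded open $\lambda$-subminimisers $W_k^\sigma$ for $K$ and walls $b_{k,i}$, where $k=1,2$, $\sigma=\pm$, and $i=1,\dots,4N-1$, such that:
\begin{enumerate}
\item $f^\sigma_\ld(x)\leq m\,(\nu^\sigma(x)-1)$ for all $x\in U^\sigma$, where $\nu^\sigma(x)$ is the number of indices $k$ with $B(x,\eta)\subset W_k^\sigma$;
\item $\sum_i s_{\gamma/4}\big(\sigma b_{k,i}(x)\big)\geq1$ for all $x\in W_k^\sigma+B_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a translation, $q=0$. Put $r\coloneqq r(K',\lambda)$ and $\rho\coloneqq\ell+r+\gamma$. By \ref{R1}, $\rho+\gamma\leq z/8$ and $\gamma\leq z/16$.

Lemma \ref{lem:cheeger} gives open $\lambda$-subminimisers $S^\sigma$ for $K'$, possibly empty, with
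\[
B_\ell\cap\{\sigma a>\gamma\}\subset S^\sigma\subset B_{\ell+r}\cap\{\sigma a>\gamma\}.
\]
We arrange copies of them in rows that thicken to the right or to the left:
\[
D_R^\sigma\coloneqq\bigcup_{j=1}^N\big(p_j+S^\sigma+B_{j\delta}\big),\qquad
D_L^\sigma\coloneqq\bigcup_{j=1}^N\big(p_j+S^\sigma+B_{(N+1-j)\delta}\big).
\]
These are $\lambda$-subminimisers for $K'$, by Lemma \ref{lem:basic}. Since $N\delta+\eta\leq3\gamma/4$, for each $x\in(D_R^\sigma\cup D_L^\sigma)+B_\eta$ there is $j$ such that
\begin{equation}\label{eq:near}
|x-p_j|<\rho\qquad\text{and}\qquad\sigma a(x-p_j)>\gamma/4 .
\end{equation}
Let $B$ be a ball that contains $U^\pm+B_\eta$ and all the sets $B(p_j,\rho)+\supp K''$, and let
\[
H_R\coloneqq\{x_1>(N+2/3)z\},\qquad H_L\coloneqq\{x_1<z/3\}.
\]
By Lemma \ref{lem:cheeger}, there are bounded open $\lambda$-subminimisers $V_R$, $V_L$ for the whole kernel $K$ such that $B\cap H_R\subset V_R\subset H_R$ and $B\cap H_L\subset V_L\subset H_L$. We define
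\begin{align*}
W_1^+&\coloneqq V_R\cup D_R^+,& W_1^-&\coloneqq V_L\cup D_L^-,\\
W_2^+&\coloneqq V_L\cup D_L^+,& W_2^-&\coloneqq V_R\cup D_R^- .
\end{align*}

\emph{Subminimality.} Let $D\coloneqq D_R^\sigma$ and $W\coloneqq V_R\cup D$. The set $W$ is admissible, because
\[
\Per_K(W)\leq\Per_K(V_R)+\Per_{K'}(D)+\|K''\|_{L^1}|D|<+\infty .
\]
Suppose that $K''(h)>0$. By \ref{R2}, $h_1\neq0$, and we claim that $D+h\subset W$ if $h_1>0$. When $h\in B(ze,\delta)$, translation by $h$ maps the $j$-th piece of $D$ into the next one for $j<N$, and it maps the last piece into $B\cap\{x_1>(N+7/8)z\}\subset V_R$. When $h_1>Nz$, it maps all of $D$ into this same region. The claim follows.

Now let $A\subset W$ and $A'\coloneqq A\setminus V_R\subset D$. By \eqref{eq:split}, \eqref{eq:mono}, and Lemma \ref{lem:cancel},
\[
G_K(A;W)\leq G_K(A\cap V_R;V_R)+G_{K'}(A';D)+G_{K''}(A';W)\leq\lambda|A| .
\]
The sets $V_L\cup D_L^\sigma$ are treated in the same way, with $h_1<0$ and the region $B\cap\{x_1<z/8\}$.

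\emph{Proof of} (i). Let $x\in U^\sigma$. If $x$ lies in none of the balls $B(p_j,\ell)$, then $f_\ld^\sigma(x)=0$. By \ref{R3} and $\eta<z/12$, the ball $B(x,\eta)$ is then contained in $V_L$ or in $V_R$, so $\nu^\sigma(x)\geq1$. If $x\in B(p_j,\ell)$ and $\sigma a(x-p_j)>\gamma$, then $x\in p_j+S^\sigma$, and $\nu^\sigma(x)=2$ because $\eta\leq\delta$. In the remaining case $f^\sigma_\ld(x)=-m$, and there is nothing to prove.

\emph{Proof of} (ii). Let $\theta\coloneqq\sign n_1$. The walls $b_{k,i}$ come in three groups:
\begin{itemize}
\item $a(x-p_i)$, for $i=1,\dots,N$;
\item $-\theta\,(x_1-(i+1/2)z)$, for $i=1,\dots,N-1$;
\item $N$ copies of $(-1)^{k-1}(x_1-z/2)$ and $N$ copies of $(-1)^{k-1}(x_1-(N+1/2)z)$.
\end{itemize}
Suppose first that $x$ is within distance $\eta$ of the set $V_R$ or $V_L$ that appears in $W_k^\sigma$. Since $z/6-\eta>\gamma$, each wall of the third group contributes $1$ to the sum in (ii). The sum is therefore at least $2N-(2N-1)=1$.

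Otherwise \eqref{eq:near} holds for some $j$. For $i\neq j$, \ref{R1} shows that
\[
a(x-p_i)=(j-i)zn_1+a(x-p_j)
\]
has modulus larger than $\gamma$ and sign $\theta\sign(j-i)$. So the first group contributes $1+\sigma\theta\,[(j-1)-(N-j)]$. All the other walls have modulus at least $3z/8$ at $x$. The second group contributes $-\sigma\theta\,[(j-1)-(N-j)]$, and the third one contributes $0$. The sum equals $1$.
\end{proof}

From now on we fix an even $\varphi\in C_c^\infty(B_1)$ with $\varphi\geq0$ and $\int\varphi=1$, and we put $\varphi_\beta(x)\coloneqq\beta^{-d}\varphi(x/\beta)$.

\begin{lemma}\label{lem:remove}
Let $(K,U^\pm,\Ls)$ be a state, let $\ld\in\Ls$ be of type $(m,\gamma,N)$, and let $T>0$. There is a state $(K+\kappa_\ld,\,U^\pm\cup Y^\pm,\,\Ls')$ such that:
\begin{enumerate}
\item for some $w>0$,
\[
\kappa_\ld(h)=\frac m2\big(\varphi_\beta(h-we)+\varphi_\beta(h+we)\big),\qquad\beta\coloneqq\frac{\gamma}{1024\,dN^2},
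\]
and $\supp\kappa_\ld\subset\{|h_1|>T\}$;
\item $\Ls'$ is obtained from $\Ls$ by replacing $\ld$ with $8N-2$ loads of type
\[
(m',\gamma',N')\coloneqq\Big(\frac{m}{16N},\ \frac\gamma4,\ 64N\Big).
\]
\end{enumerate}
In particular, the total weight of the new loads is less than $m/2$.
\end{lemma}

\begin{proof}
We may enlarge $T$ so that Remark \ref{rmk:far} applies to all the loads in $\Ls$. Let $\lambda'$ and $\delta'$ be given by \eqref{eq:par} for the new type. Note that
\[
m'=2\lambda,\qquad\lambda=2m/N',\qquad\beta\leq\delta',\qquad\beta\leq\eta/4 .
\]
Take $W_k^\sigma$ and $b_{k,i}$ from Lemma \ref{lem:template}, and choose $\ell'>\eta$ such that $B_{\ell'}$ contains $U^\pm$ and all the sets $W_k^\sigma+B_\eta$. Then choose $w>T+\ell'$ so large that
\begin{equation}\label{eq:w}
8\big(\ell'+r(K,\lambda')+2\gamma'+|c'|\big)\leq|n'_1|\,w
\end{equation}
for each of the walls $b_{k,i}(x)=x\cdot n'-c'$. This determines $\kappa_\ld$.

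\emph{The new sets.} Let $Z\coloneqq\bigcup_{j=1}^{N'}B(jwe,\eta/2)$. For $h\in\supp\kappa_\ld$, translation by $h$ moves the centres of all these balls but one to within $\beta$ of another centre. Hence
\[
|Z\setminus(Z-h)|\leq\Big(1+\frac{2dN'\beta}{\eta}\Big)|B_{\eta/2}|=\frac32\,|B_{\eta/2}| ,
\]
and so $\Per_{\kappa_\ld}(Z)<2m|B_{\eta/2}|=\lambda|Z|$. Lemma \ref{lem:cheeger} gives a nonempty open $\lambda$-subminimiser $C$ for $\kappa_\ld$ contained in $\bigcup_{j=1}^{N'}B(jwe,3\eta/4)$. After translating it by a multiple of $-we$, we may also assume that $C$ meets $B(we,3\eta/4)$. We define
\[
Y^\sigma\coloneqq(W_1^\sigma+C)\cup(W_2^\sigma-C),\qquad\tilde U^\sigma\coloneqq U^\sigma\cup Y^\sigma .
\]
The bounded open set $Y^\sigma$ is a union of translates of $W_1^\sigma$ and $W_2^\sigma$, so it is a $\lambda$-subminimiser for $K$. It is also a union of translates of $C$ and $-C$, so it is a $\lambda$-subminimiser for $\kappa_\ld$. Thus it is an $m'$-subminimiser for $K+\kappa_\ld$. In particular, $\Per_{K+\kappa_\ld}(\tilde U^\sigma)$ is finite.

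\emph{The new loads.} For each $k$ and $i$ we introduce a load of type $(m',\gamma',N')$ with wall $b_{k,i}$, radius $\ell'$, and spacing $w$. Its centres are $we,\dots,N'we$ if $k=1$, and $-N'we,\dots,-we$ if $k=2$. Let $\Phi^\sigma$ be the sum of the fields of sign $\sigma$ of these loads. By Lemma \ref{lem:template}(ii),
\begin{equation}\label{eq:Phi}
\Phi^\sigma\geq m'\ \text{ in }Y^\sigma,\qquad\Phi^\sigma=0\ \text{ in }U^+\cup U^- .
\end{equation}
Since $\Phi^++\Phi^-\leq0$, the four sets $U^\pm$, $Y^\pm$ are pairwise disjoint.

The new loads are removable for $(K+\kappa_\ld,\tilde U^\pm)$, with $K'=K$ and $K''=\kappa_\ld$. Indeed, \ref{R1} is \eqref{eq:w}, and \ref{R2} follows from $\beta\leq\delta'$. Condition \ref{R3} holds because $\tilde U^\pm\subset\bigcup_{|j|\leq N'}B(jwe,\ell')$ and $\ell'\leq w/8$. By Remark \ref{rmk:far}, the old loads stay removable, and their fields vanish in $Y^\pm$.

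\emph{Proof of \eqref{eq:state}.} Let $x\in U^\sigma$. If $B(x,\eta)\subset W_1^\sigma$, then $B(x+we,\beta)\subset Y^\sigma$, because $C$ meets $B(we,3\eta/4)$ and $\beta\leq\eta/4$. Likewise, $B(x,\eta)\subset W_2^\sigma$ implies $B(x-we,\beta)\subset Y^\sigma$. By Lemma \ref{lem:template}(i),
\[
\int_{\Rd}\kappa_\ld(h)\big(1-2\chi_{\tilde U^\sigma}(x+h)\big)\de h\leq m-m\,\nu^\sigma(x)\leq-f^\sigma_\ld(x).
\]
As $L_{\kappa_\ld}(U^\sigma,U^\sigma)=0$, integration over a set $A'\subset U^\sigma$ gives
\[
G_{\kappa_\ld}(A';\tilde U^\sigma)\leq-\int_{A'}f^\sigma_\ld .
\]
Finally, let $A\subset\tilde U^\sigma$ and $A'\coloneqq A\cap U^\sigma$. By \eqref{eq:split} with $W=Y^\sigma$, by \eqref{eq:mono}, and by \eqref{eq:state} for the old state,
\begin{align*}
G_{K+\kappa_\ld}(A;\tilde U^\sigma)
&\leq m'|A\cap Y^\sigma|+G_K(A';U^\sigma)+G_{\kappa_\ld}(A';\tilde U^\sigma)\\
&\leq m'|A\cap Y^\sigma|+\sum_{\mathfrak e\in\Ls}\int_{A'}f^\sigma_{\mathfrak e}-\int_{A'}f^\sigma_\ld .
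\end{align*}
In view of \eqref{eq:Phi}, the right-hand side is at most $\sum_{\mathfrak e\in\Ls'}\int_Af^\sigma_{\mathfrak e}$.
\end{proof}

\subsection{Insertion of a prescribed shape}
At a large enough scale, any shape can be added to a state at the price of loads of small total weight. The proof uses the familiar approximation of continuous functions by sums of ridge functions, as in \cite{Cy}.

\begin{lemma}\label{lem:insert}
Let $(K,U^\pm,\Ls)$ be a state, let $F\subset\Rd$, and let $R,\omega>0$. There are $\Lambda\geq R$ and a state $(K,U^\pm\cup Y^\pm,\Ls')$ such that:
\begin{enumerate}
\item $\Ls'$ is obtained by adding to $\Ls$ finitely many loads with $\gamma=N=1$, of total weight at most $\omega$;
\item $|(\Lambda^{-1}E\,\triangle\,F)\cap B_R|<1/R$ whenever $Y^+\subset E$ and $E\cap Y^-=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose compact sets $Q^+\subset B_R\cap F$ and $Q^-\subset B_R\setminus F$ that do not meet $\{x_1=0\}$ and satisfy
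\begin{equation}\label{eq:Q}
|B_R\setminus(Q^+\cup Q^-)|<1/R .
\end{equation}
Let $u$ be a continuous function with $u=\pm3$ in $Q^\pm$ and $u(0)=0$. By the Stone--Weierstrass theorem, $u$ is a uniform limit in $B_R$ of linear combinations of functions $\cos(\xi\cdot x+\vartheta)$, and a small perturbation ensures that $\xi_1\neq0$. Approximating each cosine by a step function of $\xi\cdot x$, we obtain a finite sum
\[
g=\sum_i\mu_i\sign a_i
\]
such that $|g-u|<1$ in $B_R$ away from the hyperplanes $\{a_i=0\}$. Here the $a_i$ are walls, and we can arrange that $a_i(0)\neq0$. Constants are allowed in this sum, since $\sign(x_1+2R)=1$ in $B_R$. After subtracting $g(0)$, we have $g(0)=0$, and $\sigma g>1$ in $Q^\sigma$ away from the hyperplanes. Changing the sign of some walls, we may assume that $\mu_i>0$. We now shrink $Q^\pm$, preserving \eqref{eq:Q}, so that they do not meet the hyperplanes. Then, for some $\alpha>0$,
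\[
|a_i|\geq\alpha\ \text{ in }Q^+\cup Q^-\cup\{0\},\qquad|x_1|\geq\alpha\ \text{ in }Q^+\cup Q^- .
\]

Fix $t>0$ with $t\sum_i\mu_i\leq\omega$. Let $C\ni0$ be a bounded open $t$-subminimiser for $K$, and let $B_\rho$ contain $C$ and $U^\pm$. Take $T\geq\rho+1$ so that Remark \ref{rmk:far} applies to all the loads in $\Ls$, and take $\Lambda\geq R$ with $\Lambda\alpha>\rho+T$. The sets
\[
Y^\sigma\coloneqq\Lambda Q^\sigma+C
\]
are bounded open $t$-subminimisers contained in $\{|x_1|>T\}$. They satisfy (ii) by \eqref{eq:Q}.

Consider the walls $\tilde a_i(x)\coloneqq\Lambda a_i(x/\Lambda)$. If $y\in Q^+\cup Q^-\cup\{0\}$ and $x\in B(\Lambda y,\rho)$, then $\tilde a_i(x)$ has modulus larger than $1$ and the same sign as $a_i(y)$. Therefore
\[
\Phi^\sigma(x)\coloneqq\sum_it\mu_i\,s_1\big(\sigma\tilde a_i(x)\big)=t\sigma g(y).
\]
So $\Phi^\sigma\geq t$ in $Y^\sigma$ and $\Phi^\sigma=0$ in $U^+\cup U^-$. As before, the sets $U^\pm$, $Y^\pm$ are pairwise disjoint.

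For each $i$ we add a load of type $(t\mu_i,1,1)$ with wall $\tilde a_i$, whose only ball $B_\ell$ contains $U^\pm$ and $Y^\pm$. We take $K'=K$, $K''=0$, and $q=-z$, with $z$ large enough for \ref{R1}. These loads are removable, and the old ones stay so. Lastly, for $A\subset U^\sigma\cup Y^\sigma$, Lemma \ref{lem:basic} gives
\[
G_K(A;U^\sigma\cup Y^\sigma)\leq t\,|A\cap Y^\sigma|+G_K(A\cap U^\sigma;U^\sigma)
\leq\int_A\Phi^\sigma+\sum_{\ld\in\Ls}\int_Af_\ld^\sigma,
\]
which is \eqref{eq:state}.
\end{proof}

We can now prove our main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(F_i)_{i\geq1}$ be a sequence in which each finite union of dyadic cubes appears infinitely often, and let $\omega>0$ be small. We start from the state with kernel $K_0$, empty sets, and no loads. Stage $i\geq1$ has two parts.
\begin{itemize}
\item We apply Lemma \ref{lem:insert} with the set $F_i$, the radius $i$, and the weight $2^{-i}\omega$. This yields a scale $\Lambda_i\geq i$.
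\item We remove by Lemma \ref{lem:remove}, one after the other, the loads that are on the list at this point. The loads that replace them are left for the next stage. Each time we take $T>i+1/\eps$ so large that $B_T$ contains the supports of all earlier bumps.
\end{itemize}
Let $(K_i,U_i^\pm,\Ls_i)$ be the state after stage $i$, and let $M_i$ be the total weight of $\Ls_i$. Then $M_i\leq(M_{i-1}+2^{-i}\omega)/2$, whence
\[
M_i\leq i\,2^{-i-1}\omega\to0 .
\]
We define
\[
\kappa\coloneqq\sum_\ld\kappa_\ld,\qquad K\coloneqq K_0+\kappa,\qquad U^\sigma\coloneqq\bigcup_iU_i^\sigma,
\]
where the sum runs over all the loads that ever occur.

\emph{The kernel.} The sum is locally finite and its terms have disjoint supports. So $\kappa$ is smooth, even, nonnegative, and zero in $B_{1/\eps}$. The mass added at stage $i$ is at most $M_{i-1}+2^{-i}\omega\leq i\,2^{-i}\omega$, so $\|\kappa\|_{L^1}\leq2\omega$.

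Every load $\ld$ descends, through some number $g\geq0$ of replacements, from a load created by Lemma \ref{lem:insert}. Let $m_0\leq\omega$ be the weight of the latter. The parameters of $\ld$ then satisfy
\[
N=64^g,\qquad\gamma=4^{-g},\qquad m\leq m_0\,8^{-g(g-1)},\qquad\beta=\frac{2^{-14g}}{1024\,d}.
\]
Hence, for every $j\in\mathbb N$, with constants that depend only on $d$, $j$, and $\varphi$,
\[
\|\kappa_\ld\|_{C^j}\leq C_j\,m\,\beta^{-d-j}\leq C'_j\,m_0\,8^{-g(g-1)}\,2^{14g(d+j)}\leq C''_j\,m_0\,2^{-g}.
\]
Only finitely many loads have $m_02^{-g}$ above a given positive number. So $\kappa$ and all its derivatives tend to $0$ at infinity. Also, $\|\kappa\|_{C^k}\leq C''_k\omega$, and (i) holds if $\omega$ is small enough.

\emph{The minimiser.} The sets $U^+$ and $U^-$ are disjoint. Let $A\subset U^\sigma$ be bounded. Since the fields of a load are bounded by its weight, \eqref{eq:state} gives
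\[
L_{K_i}\big(A\cap U_i^\sigma,(U^\sigma)^c\big)\leq L_{K_i}\big(A\cap U_i^\sigma,(U_i^\sigma)^c\big)\leq L_K(A,U^\sigma\setminus A)+M_i|A| .
\]
By monotone convergence, $U^\sigma$ is a $0$-subminimiser for $K$. Theorem \ref{thm:perron} provides an entire minimiser $E$ of $J_K$ with $U^+\subset E$ and $E\cap U^-=\emptyset$.

\emph{The blow-downs.} By Lemma \ref{lem:insert}(ii),
\[
|(\Lambda_i^{-1}E\,\triangle\,F_i)\cap B_i|<1/i\qquad\text{for all }i .
\]
Given a measurable set $F$, choose $i_1<i_2<\dots$ such that $F_{i_j}\to F$ in $L^1_{\mathrm{loc}}(\Rd)$. Then $\Lambda_{i_j}\to+\infty$ and $\Lambda_{i_j}^{-1}E\to F$ in $L^1_{\mathrm{loc}}(\Rd)$.
\end{proof}

\section{Rigidity under moment conditions}\label{sec:moment}

In this Section we show that the example requires heavy tails. If $E$ is an entire minimiser, then it is a $0$-subminimiser, and the choice $A=E\cap B_R$ gives
\begin{equation}\label{eq:growth}
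L_K(E\cap B_R,E^c)\leq\Per_K(B_R).
\end{equation}

\begin{rmk}[Finite first moment]\label{rmk:first}
Suppose that $0<\int|x|K(x)\de x<+\infty$, and let $K_t(x)\coloneqq t^{-d}K(x/t)$. By \eqref{eq:growth} and a change of variables,
\[
\frac1t\,L_{K_t}(tE\cap B_R,\,B_R\setminus tE)\leq t^{d-1}\Per_K(B_{R/t})\leq d\,|B_1|\,R^{d-1}\int_{\Rd}|x|K(x)\de x .
\]
The $\Gamma$-lower limit inequality in \cite[Theorem 3.2]{P} implies that, when the left-hand side stays bounded as $t\to0^+$, any $L^1_{\mathrm{loc}}$ limit of the sets $tE$ has finite perimeter in $B_R$. So all blow-downs of $E$ have locally finite perimeter. Therefore the kernel in Theorem \ref{thm:main} cannot have a finite first moment.
\end{rmk}

To prove Theorem \ref{thm:line}, we compare a minimiser with its translates, as in \cite{SV,CSV}. Those works deform the domain and differentiate the kernel. We use a sharp cut-off instead, and we average over the translations with the weight $K$.

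\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $\tau(R)\coloneqq\int_\R(|t|\wedge R)K(t)\de t$. For $R\geq1$ we have $R^{-1/2}(|t|\wedge R)\leq|t|\wedge|t|^{1/2}$, so dominated convergence gives
\begin{equation}\label{eq:tau}
\tau(R)=o(R^{1/2})\qquad\text{as }R\to+\infty .
\end{equation}
Let $E$ be an entire minimiser, and put $D_h^+\coloneqq E\setminus(E-h)$ and $D_h^-\coloneqq(E-h)\setminus E$. Since $\Per_K(B_R)=\tau(2R)$, estimate \eqref{eq:growth} reads
\begin{equation}\label{eq:D}
\int_\R K(h)\,|D_h^+\cap B_R|\de h=L_K(E\cap B_R,E^c)\leq\tau(2R).
\end{equation}

Fix $h$ and $r>0$, and let $F\coloneqq E-h$ and $A\coloneqq D_h^+\cap B_r$. Both $E$ and $F^c$ are $0$-subminimisers that contain $A$. Hence
\begin{align*}
L_K(A,D_h^-)+L_K(A,E^c\cap F^c)&\leq L_K(A,E\cap F)+L_K(A,D_h^+\setminus B_r),\\
L_K(A,D_h^-)+L_K(A,E\cap F)&\leq L_K(A,E^c\cap F^c)+L_K(A,D_h^+\setminus B_r).
\end{align*}
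The left-hand sides are finite, so adding the two inequalities gives
\[
L_K(D_h^+\cap B_r,D_h^-)\leq L_K(D_h^+\cap B_r,B_r^c).
\]
For given $x$ and $y$, the radii $r\in(R,2R)$ with $|x|<r\leq|y|$ form a set of measure at most $|y-x|\wedge R$. Averaging over $r\in(R,2R)$, we find
\[
L_K(D_h^+\cap B_R,D_h^-)\leq\frac{\tau(R)}{R}\,|D_h^+\cap B_{2R}| .
\]
Together with \eqref{eq:D}, this yields
\[
\int_\R K(h)\,L_K(D_h^+\cap B_R,D_h^-)\de h\leq\frac{\tau(R)\,\tau(4R)}{R}.
\]
The left-hand side is nondecreasing in $R$, and the right-hand side tends to $0$ by \eqref{eq:tau}. As $K>0$ a.e., for a.e.\ $h$ one of the sets $D_h^+$ and $D_h^-$ is negligible.

By the continuity of translations in $L^1_{\mathrm{loc}}(\R)$, the sets $I^\pm\coloneqq\{h>0:|D_h^\pm|=0\}$ are closed in $(0,+\infty)$. Their union is dense, so it is the whole of $(0,+\infty)$. If they share a point $h$, then $E$ is $h$-periodic, and
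\[
L_K(E\cap B_{jh},E^c)=2j\,L_K(E\cap(0,h),E^c)\qquad\text{for all }j\in\mathbb N .
\]
By \eqref{eq:D} and \eqref{eq:tau}, this forces $E$ or $E^c$ to be negligible. If $I^+$ and $I^-$ are disjoint, one of them equals $(0,+\infty)$ by connectedness. Then $\chi_E$ agrees a.e.\ with a monotone function, and the conclusion follows.
\end{proof}

\end{document}
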